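# A short proof of the block-GLASSO convergence rate, with a correction

Claude

*Autonomous unpublished manuscript*

**Summary** The block-GLASSO of Moscone, Tosetti and Vinciotti (2017) estimates the precision matrix of a Gaussian network made of $G$ blocks of size $M$ from $T$ observations. We give a short, self-contained proof of its rate of convergence in the Frobenius norm. The proof includes the Graphical LASSO bound that the original argument quotes, and it needs no Taylor expansion of the likelihood, no localization and no uniform deviation bound. We assume that the block averages have bounded variances and a precision matrix of bounded spectral norm with $s$ non-zero off-diagonal entries, that the penalty is a large enough multiple of $\sqrt{\ln G/T}$, and that $(G+s\ln G)/T\to0$. The published proof relies implicitly on conditions of this kind, and none of them can be dropped. The published rate also omits a term and is false in general. Under these assumptions, it holds if and only if $M^2\sum_g\gamma_g^{-2}=O((G+s)\ln G)$, where the $\gamma_g$ are the idiosyncratic variances.

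**Keywords:** *Block-wise dependence, First-order conditions, Graphical LASSO, Precision matrix, Rate of convergence.*

## 1. INTRODUCTION

Sparse precision matrices are a standard description of conditional dependence in large panels, and the Graphical LASSO (GLASSO) is a standard way to estimate them; see Friedman et al. (2008). For networks whose $N$ units fall into $G$ known blocks of size $M$, Moscone et al. (2017), hereafter MTV, propose running the GLASSO on block averages and rebuilding the full precision matrix $\Theta$ from the result. Their main result, Theorem 3.1, states that

$$
\|\hat\Theta-\Theta\|_F=O_p\Big(\frac1M\sqrt{\frac{(G+s)\ln G}{T}}\Big),\tag{1.1}
$$

where $T$ is the sample size and $s$ is the number of non-zero off-diagonal entries in the precision matrix of the averages. The stated hypotheses are that the between-block covariance matrix is positive definite with bounded largest eigenvalue, and that the penalty is $O(\sqrt{\ln G/T})$.

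In this paper, we derive the rate of the estimator directly from its first-order conditions. The theorem cannot be proved exactly as printed, because it is false, for two reasons. First, it leaves out conditions needed by the GLASSO bound on which its proof rests. Second, the error in the idiosyncratic variances is miscounted in the last step of that proof. We restore the conditions and prove a bound that includes the missing term. Under these conditions, our bound yields (1.1) in every case in which (1.1) is true. We do not consider MTV's separate result on sparsistency.

Most of the work behind MTV's proof is done by Theorem 1 of Rothman et al. (2008). These authors expand the log-determinant with an integral remainder and bound the eigenvalues of an integral of Kronecker products. They control all sample covariances at once by a large deviation lemma, and use convexity to confine the estimator inside a sphere. Later treatments also combine a uniform bound on the noise with a local curvature bound; see Loh and Wainwright (2015), Janková and van de Geer (2018) and Rigollet and Hütter (2023). The closest argument we know is that of Sun et al. (2017, Lemmas A.3 and A.4). They work, as we do, with the symmetrized Bregman divergence, which they bound by the mean value theorem before carrying out a localized analysis.

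Our proof shortens this route in two places. The divergence is exactly a squared Frobenius norm, and this gives an inequality that holds for every sample and is linear in the error. Rearranging it replaces both the expansion and the localization. The noise enters this inequality only through a sum of squares, so one expectation replaces the uniform deviation bound. As a by-product, bounded and diverging $G$ are covered together, and the term $G\ln G$ in the GLASSO rate becomes $G$.

The individual ingredients are known. She et al. (2016) use the symmetrized divergence as a loss function, and Guillot et al. (2012) use the formula for a difference of inverses to study a GLASSO algorithm. Chen et al. (2024) and Lyu et al. (2026, Lemma D.1) compare two GLASSO solutions through first-order conditions and monotonicity, with constants that grow with the dimension. Our sum of squares bounds the squared distance from the noise to a scaled subdifferential. This way of measuring noise comes from the denoising literature; see Donoho and Johnstone (1994) and Oymak and Hassibi (2013). The split into between-block and within-block components is that of Magnus (1982) and MTV; see also Archakov and Hansen (2021).

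Section 2 sets out the model. Section 3 describes the estimator and states the results, Section 4 examines the assumptions, and Section 5 concludes. All proofs are in the Appendix.

We write $\|A\|$ for the spectral norm of a matrix, $\|A\|_F$ for its Frobenius norm, $|A|$ for its determinant and $\mathrm{Tr}(A)$ for its trace. Also, $x_+=\max(x,0)$, and $K$ is a fixed positive constant. Limits are taken as $T\to\infty$. The dimensions $G$ and $M$, the parameters and the penalty may all depend on $T$.

## 2. THE BLOCK-WISE MODEL

Let $y_1,\dots,y_T$ be independent $N(0,\Sigma)$ vectors of dimension $N=GM$, with $G,M\ge2$ and

$$
\Sigma=\Sigma_G\otimes\mathbf 1_M+\Gamma\otimes I_M .\tag{2.1}
$$

Here $\Sigma_G$ is a positive definite $G\times G$ matrix, $\mathbf 1_M$ is the $M\times M$ matrix of ones, and $\Gamma=\mathrm{diag}(\gamma_1,\dots,\gamma_G)$. We take all $\gamma_g>0$, as is necessary for $\Sigma$ to be invertible.

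The block averages $\bar y_{gt}=M^{-1}\sum_{i\in g}y_{it}$ form a vector $\bar y_t\sim N(0,\Psi)$, where $\Psi=(\psi_{gh})=\Sigma_G+\Gamma/M$. Let $\Phi=(\phi_{gh})=\Psi^{-1}$, and let $s$ be the number of ordered pairs $g\ne h$ with $\phi_{gh}\neq0$.

The matrices $P=\mathbf 1_M/M$ and $Q=I_M-P$ are orthogonal projections of ranks $1$ and $M-1$, with $PQ=0$. Since $\Sigma=M\Psi\otimes P+\Gamma\otimes Q$, multiplication shows that

$$
\Theta=\Sigma^{-1}=\frac1M\Phi\otimes P+\Gamma^{-1}\otimes Q.\tag{2.2}
$$

## 3. THE BLOCK-GLASSO AND ITS RATE

Let $S=(S_{gh})=T^{-1}\sum_t\bar y_t\bar y_t'$, and let $\rho>0$ be a non-random penalty. MTV's estimator is computed as follows.

STEP 1. Set

$$
\hat\Phi=\arg\max_{X\succ0}\Big\{\ln|X|-\mathrm{Tr}(SX)-\rho\sum_{g\ne h}|x_{gh}|\Big\},\qquad\hat\Psi=\hat\Phi^{-1}.\tag{3.1}
$$

STEP 2. Set $\hat\Gamma=\mathrm{diag}(\hat\gamma_1,\dots,\hat\gamma_G)$, where

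$$
\hat\gamma_g=\frac{M}{M-1}\Big(\frac1{MT}\sum_{t=1}^T\sum_{i\in g}y_{it}^2-\hat\psi_{gg}\Big),\tag{3.2}
$$

and put

$$
\hat\Theta=\frac1M\hat\Phi\otimes P+\hat\Gamma^{-1}\otimes Q.\tag{3.3}
$$

The maximizer in (3.1) exists and is unique almost surely.[^1] The smooth part of the objective has gradient $X^{-1}-S$. Varying one diagonal entry, or one symmetric pair of entries, therefore gives the first-order conditions

$$
\hat\psi_{gg}=S_{gg},\qquad|\hat\psi_{gh}-S_{gh}|\le\rho,\qquad(\hat\psi_{gh}-S_{gh})\hat\phi_{gh}=\rho|\hat\phi_{gh}|\qquad(g\ne h).\tag{3.4}
$$

Apart from positive definiteness, these are the only properties of $\hat\Phi$ that we use.

[^1]: Almost surely all $S_{gg}>0$, so $S_\epsilon=(1-\epsilon)S+\epsilon\,\mathrm{diag}(S)$ is positive definite for $0<\epsilon<1$. If $\epsilon\max_{g,h}|S_{gh}|\le\rho$, the objective is at most $\ln|X|-\mathrm{Tr}(S_\epsilon X)$. Hence its upper level sets are compact subsets of the positive definite cone. Strict concavity gives uniqueness.

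ASSUMPTION 3.1. *(a) $\max_g\psi_{gg}\le K$; (b) $\|\Phi\|\le K$; (c) $\rho\ge3K\sqrt{\ln G/T}$; (d) $(G+s\ln G)/T\to0$.*

THEOREM 3.1. (RATE OF CONVERGENCE) *In model (2.1), let Assumption 3.1 hold and let $\rho=O(\sqrt{\ln G/T})$. Then*

$$
\|\hat\Theta-\Theta\|_F=O_p\Big(\frac1M\sqrt{\frac{G+s\ln G}{T}}+\frac{\|\Gamma^{-1}\|_F}{\sqrt T}\Big).\tag{3.5}
$$

*In particular, (1.1) holds whenever*

$$
M^2\sum_{g=1}^G\gamma_g^{-2}=O\big((G+s)\ln G\big).\tag{3.6}
$$

THEOREM 3.2. (NECESSITY OF THE CORRECTION) *In model (2.1), for any sequence of penalties $\rho>0$,*

$$
\frac{\|\Gamma^{-1}\|_F/\sqrt T}{\|\hat\Theta-\Theta\|_F}=O_p(1).\tag{3.7}
$$

*Hence (1.1) can hold only if (3.6) holds.*

To interpret these results, suppose that the hypotheses of Theorem 3.1 hold and that the $\gamma_g$ are bounded above and away from zero. Then $\hat\Theta$ is consistent, with

$$
\|\hat\Theta-\Theta\|_F=O_p\Big(\sqrt{\frac GT}+\frac1M\sqrt{\frac{s\ln G}{T}}\Big),
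$$

and (1.1) holds exactly when $M^2=O((1+s/G)\ln G)$. This covers all bounded block sizes. For a counterexample to the printed theorem, take $G=2$, $\Sigma_G=\Gamma=I_2$, $M=T$ and $\rho=6\sqrt{\ln2/T}$. The error is then of exact order $T^{-1/2}$, whereas (1.1) asserts $O_p(T^{-3/2})$.

The discrepancy can be traced to one line. MTV correctly obtain the term $\sqrt{M-1}\,\|\hat\Gamma^{-1}-\Gamma^{-1}\|_F$, and their equation (A.3) bounds the norm by $O_p(\sqrt{G/(MT)})$. The product is $O_p(\sqrt{G/T})$, but it enters their final display as $O_p(\sqrt{1/(MT)})$.

## 4. THE ROLE OF THE ASSUMPTIONS

Assumption 3.1 makes explicit what is involved in applying Rothman et al. (2008) to the block averages. Parts (a) and (b) follow from their upper and lower bounds on the eigenvalues of $\Psi$. Part (c) corresponds to the choice of a large enough penalty in their proof; we have not optimized the constant 3. Part (d) is weaker than the condition $(G+s)\ln G/T\to0$, which appears in their proof although not in their statement.

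None of the four parts can simply be omitted, even when (3.6) holds.

PROPOSITION 4.1. *For each part of Assumption 3.1, there is a sequence of models (2.1) and penalties for which (1.1) fails, although $N,T\to\infty$, $\|\Sigma_G\|$ is bounded, $\rho=O(\sqrt{\ln G/T})$, and both (3.6) and the other three parts hold.*

Since (3.5) and (3.6) together imply (1.1), the bound (3.5) also fails in these examples. The proposition plays no part in the proof of Theorem 3.1.

## 5. CONCLUDING REMARKS

The rate of the block-GLASSO follows from the first-order conditions (3.4) and elementary moment calculations. The diagonal conditions identify $\hat\gamma_g$ as a scaled chi-squared variable, and the full set of conditions bounds the error in $\hat\Phi$. The corrected rate shows that larger blocks reduce the contribution of the between-block network to the Frobenius error. They do not reduce the order of the contribution of the idiosyncratic variances: each is estimated more precisely, but its error is repeated $M-1$ times in the spectrum of $\hat\Theta$.

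## APPENDIX

Throughout, $\Delta=\hat\Phi-\Phi$ and $w_{gh}=S_{gh}-\psi_{gh}$.

**Proof of Theorem 3.1:** *(i) A deterministic bound.* Define $R=(r_{gh})$ by

$$
r_{gh}=\begin{cases}|w_{gg}|,&g=h,\\ |w_{gh}|+\rho,&g\ne h,\ \phi_{gh}\ne0,\\ (|w_{gh}|-\rho)_+,&g\ne h,\ \phi_{gh}=0.\end{cases}
$$

The three conditions in (3.4), one for each case, give

$$
(\psi_{gh}-\hat\psi_{gh})\Delta_{gh}=-w_{gh}\Delta_{gh}-(\hat\psi_{gh}-S_{gh})\Delta_{gh}\le r_{gh}|\Delta_{gh}|,
$$

where in the third case we use $\Delta_{gh}=\hat\phi_{gh}$. Sum over $g$ and $h$, and apply the Cauchy–Schwarz inequality. Since $\Psi-\hat\Psi=\Psi\Delta\hat\Psi$, we obtain

$$
\frac{\|\Delta\|_F^2}{\|\Phi\|\,\|\hat\Phi\|}\le\|\Psi^{1/2}\Delta\hat\Psi^{1/2}\|_F^2=\mathrm{Tr}\big((\Psi-\hat\Psi)\Delta\big)\le\|R\|_F\|\Delta\|_F .
$$

Now $\|\Phi\|\le K$ and $\|\hat\Phi\|\le K+\|\Delta\|_F$, so $\|\Delta\|_F\le K(K+\|\Delta\|_F)\|R\|_F$. Rearranging,

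$$
\|\Delta\|_F\le2K^2\|R\|_F\qquad\text{whenever }K\|R\|_F\le1/2.\tag{A.1}
$$

*(ii) The mean of $\|R\|_F^2$.* The sum and difference of two standardized, jointly normal variables are independent. By the identity $4xy=(x+y)^2-(x-y)^2$, the product $\bar y_{gt}\bar y_{ht}$ is therefore distributed as $a\xi_1^2+b\xi_2^2$, where $\xi_1,\xi_2$ are independent $N(0,1)$ and

$$
a,b=\tfrac12\big(\psi_{gh}\pm\sqrt{\psi_{gg}\psi_{hh}}\big),\qquad a^2+b^2\le K^2 .
$$

We have $\mathrm{Var}(\xi_1^2)=2$, and $Ee^{v(\xi_1^2-1)}=e^{-v}(1-2v)^{-1/2}\le e^{2v^2}$ for $|v|\le1/4$. Independence over $t$ gives

$$
Ew_{gh}^2\le2K^2/T,\qquad Ee^{\pm uw_{gh}}\le e^{2K^2u^2/T}\quad\text{for }0\le u\le T/(4K).
$$

Take $u=\sqrt{T\ln G}/K$, which by (d) is admissible for large $T$. Then $Ee^{u|w_{gh}|}\le2G^2$, and $e^{-u\rho}\le G^{-3}$ by (c). As $x_+^2\le e^x$ for all real $x$,

$$
E(|w_{gh}|-\rho)_+^2\le u^{-2}e^{-u\rho}Ee^{u|w_{gh}|}\le\frac{2K^2}{GT\ln G}.
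$$

Adding up the three kinds of entries,

$$
E\|R\|_F^2\le\frac{2K^2G}{T}+s\Big(\frac{4K^2}{T}+2\rho^2\Big)+\frac{2K^2G}{T\ln G}=O\Big(\frac{G+s\ln G}{T}\Big).
$$

This tends to zero by (d). By Markov's inequality, the condition in (A.1) holds with probability tending to one, and

$$
\|\Delta\|_F=O_p\Big(\sqrt{\frac{G+s\ln G}{T}}\Big).\tag{A.2}
$$

*(iii) The within-block term.* Let $n=(M-1)T$. Since $\hat\psi_{gg}=S_{gg}$, equation (3.2) reads

$$
\hat\gamma_g=\frac1n\sum_{t=1}^T\sum_{i\in g}(y_{it}-\bar y_{gt})^2.
$$

For each $t$, the deviations $y_{it}-\bar y_{gt}$, $i\in g$, have covariance matrix $\gamma_gQ$, so $n\hat\gamma_g/\gamma_g\sim\chi_n^2$. Put $V_g=n(\gamma_g/\hat\gamma_g-1)^2$. For $n>4$, the first two moments of $1/\chi^2_n$ are $1/(n-2)$ and $1/((n-2)(n-4))$, whence

$$
EV_g=\frac{2n(n+4)}{(n-2)(n-4)}=O(1).
$$

Subtract (2.2) from (3.3). The two resulting terms are orthogonal because $PQ=0$. As $\|P\|_F^2=1$ and $\|Q\|_F^2=M-1$,

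$$
\|\hat\Theta-\Theta\|_F^2=\frac{\|\Delta\|_F^2}{M^2}+(M-1)\|\hat\Gamma^{-1}-\Gamma^{-1}\|_F^2=\frac{\|\Delta\|_F^2}{M^2}+\frac1T\sum_{g=1}^G\frac{V_g}{\gamma_g^2}.\tag{A.3}
$$

The last term has mean $O(\|\Gamma^{-1}\|_F^2/T)$. Markov's inequality and (A.2) now give (3.5). Under (3.6), both terms in (3.5) are at most a constant multiple of the rate in (1.1). □

**Proof of Theorem 3.2:** Let $X_j\ge0$ be finitely many identically distributed variables, and let $p_j\ge0$ be constants that sum to one. For $\epsilon>0$, Markov's inequality gives

$$
\Pr\Big(\sum_jp_jX_j<\frac\epsilon2\Big)\le\Pr\Big(\sum_jp_j1_{\{X_j<\epsilon\}}>\frac12\Big)\le2\Pr(X_1<\epsilon).\tag{A.4}
$$

Neither (A.3) nor the distribution of $V_g$ depends on Assumption 3.1. By the central limit theorem and the delta method, the common distribution of the $V_g$ converges to that of $2\chi_1^2$. Apply (A.4) with $X_g=V_g$ and $p_g=\gamma_g^{-2}/\|\Gamma^{-1}\|_F^2$. Together with (A.3), this gives

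$$
\limsup_{T\to\infty}\Pr\Big(\frac{T\|\hat\Theta-\Theta\|_F^2}{\|\Gamma^{-1}\|_F^2}<\frac\epsilon2\Big)\le2\Pr(2\chi_1^2<\epsilon).
$$

Letting $\epsilon\to0$ proves (3.7). If (1.1) also holds, then the non-random ratio $M\|\Gamma^{-1}\|_F/\sqrt{(G+s)\ln G}$ is a product of two $O_p(1)$ terms. It is therefore bounded, which is (3.6). □

**Proof of Proposition 4.1:** In each example $G\to\infty$, $M$ is fixed and $\sum_g\gamma_g^{-2}=O(G)$, so (3.6) holds. The matrix $\Sigma_G=\Psi-\Gamma/M$ is positive definite with $\|\Sigma_G\|\le1$. By (A.3), it suffices to refute

$$
\|\Delta\|_F=O_p\big(\sqrt{(G+s)\ln G/T}\big).\tag{A.5}
$$

*Parts (a) and (c).* Take $M=2$, $T=G^3$, $\Sigma_G=I_G/2$ and $\Gamma=(2L-1)I_G$, so that $\Psi=LI_G$ and $s=0$. With $K=1$, the choice $L=\ln G$, $\rho=3\sqrt{\ln G/T}$ violates only (a), and the choice $L=1$, $\rho=1/T$ violates only (c).

In either case, (A.5) would give $\|\Delta\|_F=o_p(1/L)$, and hence $\|\hat\Psi\|=O_p(L)$. By (3.4) and $\Psi-\hat\Psi=\Psi\Delta\hat\Psi$,

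$$
\|S-\Psi\|_F\le G\rho+L\|\hat\Psi\|\,\|\Delta\|_F=o_p(LG/\sqrt T).
$$

However, the $G(G-1)$ variables $Tw_{gh}^2/L^2$, $g\ne h$, have a common distribution that converges to $\chi^2_1$. By (A.4), their average is not $o_p(1)$, a contradiction.

*Part (b).* Take $M=2$, $T=\lceil G\ln G\rceil$, $\tau=G^{-1/2}$, $\rho=3\tau$ and

$$
\Psi=\mathrm{diag}\Big(\tau\begin{pmatrix}1&1/3\\1/3&1\end{pmatrix},\,I_{G-2}\Big),\qquad\gamma_g=\psi_{gg}.
$$

Then $s=2$, and (a), (c) and (d) hold with $K=1$. The matrices $\hat\Psi$ and $S$ are positive semi-definite and have the same diagonal, so

$$
|\hat\psi_{12}-S_{12}|\le2\sqrt{S_{11}S_{22}}=2\tau(1+o_p(1)).
$$

With probability tending to one this is less than $\rho$, and (3.4) then forces $\hat\phi_{12}=0$. On that event $\|\Delta\|_F\ge|\phi_{12}|=3\sqrt G/8$, whereas the rate in (A.5) is bounded.

*Part (d).* Take $G=3^m$, $M=4$, $\Gamma=I_G$, $T=G^2$ and $\rho=9\sqrt{\ln G}/G$. Index the blocks by vectors in $\{0,1,2\}^m$, and set

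$$
\Phi=2I_G+C,\qquad c_{gh}=G^{-1/2}\cos(2\pi g'h/3).
$$

The symmetric matrix $C$ is the real part of a unitary Fourier matrix, so $\|C\|\le1$. Thus the eigenvalues of $\Phi$ lie in $[1,3]$, and (a), (b) and (c) hold with $K=3$.

For each $g\ne0$, two-thirds of the vectors $h$ satisfy $g'h\not\equiv0\pmod 3$. Hence $(2/3+o(1))G^2$ off-diagonal entries of $\Phi$ equal $-1/(2\sqrt G)$. At most $4G\|\Delta\|_F^2$ of the corresponding entries of $\hat\Phi$ can be non-negative, and under (A.5) this number is $O_p(G\ln G)=o_p(G^2)$.

By (3.4), $S_{gh}-\hat\psi_{gh}$ equals $\rho$ when $\hat\phi_{gh}<0$ and is at least $-\rho$ otherwise. Positive definiteness gives $\sum_{g,h}\hat\psi_{gh}>0$, so

$$
\sum_{g,h}S_{gh}>\sum_{g,h}(S_{gh}-\hat\psi_{gh})\ge\Big(\frac13+o_p(1)\Big)\rho G^2=(3+o_p(1))\,G\sqrt{\ln G}.
$$

The left-hand side is non-negative with mean $\sum_{g,h}\psi_{gh}\le G$, so it is $O_p(G)$. This contradiction refutes (A.5). □
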